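# Binning for the BP Dependency Function: the Exact Limits of Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkelmans, Bhulai, van der Mei and Pries recommend binning the data before their BP dependency function is evaluated, and ask which binning algorithms come closest to the true dependency. We settle the worst case of this question for nominal variables with a known joint distribution. For even $k\ge4$, a randomized polynomial-time algorithm with only *eight* bins keeps, up to an arbitrarily small loss, a fraction $1/\sqrt{k-1}$ of the dependency kept by the best $k$ bins. Guaranteeing any larger fraction is NP-hard, even with an arbitrarily large constant number of bins. We also find the exact constant for odd $k$. If $k$ bins are known to keep almost all of the true dependency, the best fraction that can be kept efficiently with $m\ge k$ bins is $(1+o(1))\operatorname{erf}\sqrt{\ln m/k}$. Keeping half of it therefore takes exponentially many bins. The sharp lower bounds use the recent proof of the Unique Games Conjecture. Versions with weaker constants need only the 2-to-1 Games Theorem.

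## 1. Introduction

Rules for grouping observations into classes go back at least to Sturges [19] in 1926, and grouping is still the usual first step when dependence is measured. Berkelmans et al. [3] advise it for their *BP dependency function*. For finitely valued random variables (RV's) with $Y$ not constant, this function is

$$
\operatorname{Dep}(Y|X)=\frac{\operatorname{UD}(X,Y)}{\operatorname{UD}(Y,Y)},\qquad 
\operatorname{UD}(X,Y)=\sum_{x,y}\bigl|p_{X,Y}(x,y)-p_X(x)p_Y(y)\bigr|.
$$

They observe that the score is sensitive to the choice of bins, and leave open which binning algorithms approximate it best [3, Section 6].

What should a good binning achieve? Suppose that $X$ is a diagnosis code and $Y$ a treatment, and that thousands of codes have to be merged into ten groups. The BP function is designed for such data: it applies to nominal RV's and is invariant under relabeling (properties II.6 and II.7 in [3]). Every map $f$ from codes to groups is thus admissible. By property II.8, $\operatorname{Dep}(Y|f(X))\le\operatorname{Dep}(Y|X)$. The closest approximation is therefore the binning that keeps the most dependency.

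Can such a binning be found? We show that an efficient algorithm can guarantee one third of what the best ten groups keep, and no more. Eight groups are enough for this guarantee, and a million groups do not improve it.

More generally, we make three contributions:

- We determine the exact approximation ratio of binning into $k$ bins, for every $k\ge8$.
- We determine asymptotically how much of the true dependency can be recovered with $m$ bins when $k$ bins are almost lossless.
- We show that the ratio is $(1+o(1))\sqrt k$ when both RV's are binned.

Section 2 formulates the guarantees and states the results, and Section 3 compares them with earlier work. Section 4 gives the algorithms. Section 5 constructs tables showing that they cannot be improved, with one estimate deferred to the appendix. Section 6 discusses limitations and open questions.

## 2. Desired Guarantees of a Binning Algorithm

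The input is a *table*: the rational probabilities $p_{X,Y}(x,y)$ on finite sets $E_X\times E_Y$. An *$m$-binning* is a map $f:E_X\to[m]=\{1,\dots,m\}$. Put

$$
\operatorname{Dep}_m(Y|X)=\max_{f:E_X\to[m]}\operatorname{Dep}(Y|f(X)).
$$

Numbers of bins and accuracy parameters are constants, while the table grows. An *efficient* algorithm is a randomized polynomial-time algorithm that succeeds with probability at least $2/3$. An efficient algorithm for an NP-hard task would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Guarantee I (Competing with the best $k$ bins):** The algorithm should keep a fixed fraction of $\operatorname{Dep}_k$ on every table. Define

$$
\gamma_k=\begin{cases}\sqrt{k-1}&k\text{ even},\\ \sqrt{(k-1)(1-k^{-2})}&k\text{ odd}.\end{cases}
$$

**Theorem 1.** *Let $m\ge k\ge3$ and $0<\epsilon<\gamma_k-1$.*

*(a) An efficient algorithm finds an $8$-binning $f$ with $\operatorname{Dep}(Y|f(X))\ge\operatorname{Dep}_k(Y|X)/(\gamma_k+\epsilon)$.*

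*(b) Given a table with uniform marginals and a rational $D>0$, it is NP-hard to distinguish $\operatorname{Dep}_k(Y|X)\ge(\gamma_k-\epsilon)D$ from $\operatorname{Dep}_m(Y|X)<D$.*

By (b), it is NP-hard to find an $m$-binning that keeps $\operatorname{Dep}_k/(\gamma_k-\epsilon)$. For $k\ge8$ the output in (a) is itself a $k$-binning, so the optimal approximation ratio is exactly $\gamma_k$.

**Guarantee II (Recovering the true dependency):** One may hope for more when $k$ bins really suffice. Call a table *$(k,\epsilon)$-compressible* if $\operatorname{Dep}_k(Y|X)\ge(1-\epsilon)\operatorname{Dep}(Y|X)$. Let $M_m$ be the maximum of $m$ independent standard normal RV's, and put

$$
\lambda_-=\mathbb E\operatorname{erf}\Bigl(\frac{M_m}{\sqrt{2(k-1)}}\Bigr),\qquad 
\lambda_+=\operatorname{erf}\sqrt{\frac{\ln m}{k-3}},\qquad 
\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du .
$$

**Theorem 2.** *Let $m\ge k\ge4$. Consider the task of finding, for each $(k,\epsilon)$-compressible table, an $m$-binning $f$ with $\operatorname{Dep}(Y|f(X))\ge\lambda\operatorname{Dep}(Y|X)$.*

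*(a) If $\lambda<\lambda_-$, the task has an efficient algorithm for some $\epsilon>0$.*

*(b) If $\lambda>\lambda_+$, the task is NP-hard for every $\epsilon>0$.*

*(c) As $k\to\infty$, both $\lambda_-$ and $\lambda_+$ are $(1+o(1))\operatorname{erf}\sqrt{\ln m/k}$, uniformly in $m\ge k$.*

With $m=k$, the recoverable fraction is only $(2/\sqrt\pi+o(1))\sqrt{\ln k/k}$. Since $\operatorname{erf}^{-1}(1/2)^2=0.227\ldots$, recovering one half takes $m=\exp((0.227\ldots+o(1))k)$ bins.

**Guarantee III (Binning both variables):** If $Y$ is binned too, the normalization changes with the binning. We then ask how much UD can be kept.

**Theorem 3.** *Let $k\ge16$ and let $q$ be the largest prime not exceeding $k$. Consider maximizing $\operatorname{UD}(f(X),g(Y))$ over $k$-binnings $f$ of $X$ and $g$ of $Y$. Every approximation ratio above $\gamma_k$ is achieved by an efficient algorithm, and every ratio below $(q-1)/\sqrt q$ is NP-hard to achieve. Both bounds are $(1+o(1))\sqrt k$.*

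## 3. Assessment of Existing Results

When bins must be intervals of one ordered variable, objectives that are additive over bins can be optimized by dynamic programming; see for example [14]. Nominal variables offer no such order.

For two bins, the problem is to compute the $\ell_\infty\to\ell_1$ norm of $p_{X,Y}-p_Xp_Y$, which is four times the $\alpha$-mixing coefficient. This is NP-hard [1]. Alon and Naor [2] gave a constant-factor approximation of the norm through Grothendieck's inequality. Raghavendra and Steurer [17] showed that Grothendieck's constant is the optimal ratio under the Unique Games Conjecture.

For $k$ bins, the numerator of $\operatorname{Dep}_k$ is the matrix norm $L_k$ of Diviánszky et al. [6], who met it in quantum information and compute it by branch and bound. Khintchine's inequality gives $L_k\le\sqrt{2k}\,L_2$, so a ratio of order $\sqrt k$ already follows from [2]. We know of no earlier lower bound that grows with $k$. Raghavendra's theorem [16] expresses optimal ratios for constraint satisfaction as semidefinite integrality gaps, but does not evaluate them. Khot and Naor [11] evaluate the ratio for kernel clustering, a related problem whose input is positive semidefinite.

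| Problem | Earlier bounds | This paper |
|---|---|---|
| Ratio for binning $X$, $k\ge8$ | $O(\sqrt k)$ | exactly $\gamma_k$ |
| Fraction recovered on compressible tables | $\Omega(1/\sqrt k)$ | $(1+o(1))\operatorname{erf}\sqrt{\ln m/k}$ |
| Ratio for binning both RV's | $O(\sqrt k)$ | $(1+o(1))\sqrt k$ |

Several of our tools are borrowed. The eight-bin rounding is the protocol of Regev and Toner [18] for simulating quantum correlations. The second rounding follows Frieze and Jerrum [7]. The reduction uses the framework of [9, 13], with signed weights as in [17], $d$-to-1 constraints as in [5], and the treatment of unmatched influential coordinates from [12]. The new ingredients are the tables of Section 5 and their analysis, which matches both roundings.

The sharp lower bounds start from Khot's Unique Games Conjecture [8], whose proof appeared in the 2026 preprint [15]. A reader who prefers not to rely on that preprint can take them as conditional on the conjecture. Corollary 6 does not use it.

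## 4. Two Binning Algorithms

### 4.1 Matrix formulation

The matrix $A(x,y)=p_{X,Y}(x,y)-p_X(x)p_Y(y)$ is *centered*: its rows and columns sum to zero. For a centered $A$ and an $m$-binning $f$, define

$$
\operatorname{UD}_A(f)=\sum_{c\in[m]}\sum_y\Bigl|\sum_{x:f(x)=c}A(x,y)\Bigr|
=\max_{t:E_Y\to\{\pm1\}^m}\ \sum_{x,y}A(x,y)\,t_{f(x)}(y).\tag{1}
$$

Let $L_m(A)=\max_f\operatorname{UD}_A(f)$ and $\|A\|_1=\sum_{x,y}|A(x,y)|$. Dividing $\operatorname{UD}_A(f)$, $L_m(A)$ and $\|A\|_1$ by $\operatorname{UD}(Y,Y)$ gives $\operatorname{Dep}(Y|f(X))$, $\operatorname{Dep}_m(Y|X)$ and $\operatorname{Dep}(Y|X)$. Define $\operatorname{UD}_A(f,g)$ by also merging the columns according to $g$. Then $\operatorname{UD}_A(f,g)\le\operatorname{UD}_A(f)$.

Conversely, any rational centered $A$ gives a table with uniform marginals,

$$
p_{X,Y}(x,y)=\frac1{|E_X||E_Y|}\Bigl(1+\frac{A(x,y)}{1+\|A\|_1}\Bigr),\tag{2}
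$$

whose matrix is a positive multiple of $A$. Our statements are invariant under this scaling, so it suffices to work with centered matrices.

A *correlation matrix* is a Gram matrix of unit vectors. Define

$$
\operatorname{SDP}(A)=\max_\Sigma\sum_{x,y}A(x,y)\Sigma_{xy},\tag{3}
$$

where $\Sigma$ ranges over correlation matrices indexed by the disjoint union of $E_X$ and $E_Y$.

Let $P$ be the orthogonal projection of $\mathbb R^k$ onto the vectors with coordinate sum zero. Put $s_k=\sqrt k$ for even $k$ and $s_k=\sqrt{k-1/k}$ for odd $k$, so that $\gamma_k=s_k\sqrt{1-1/k}$.

**Lemma 4.** *Every centered $A$ satisfies $L_k(A)\le\gamma_k\operatorname{SDP}(A)$.*

*Proof.* Take optimal $f$ and $t$ in (1), and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. The difference $t_{f(x)}(y)-\langle P\mathbf e_{f(x)},Pt(y)\rangle$ depends only on $y$. As the columns of $A$ sum to zero,

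$$
L_k(A)=\sum_{x,y}A(x,y)\langle P\mathbf e_{f(x)},Pt(y)\rangle .
$$

We have $\|P\mathbf e_c\|^2=1-1/k$ and $\|Pt(y)\|^2=k-(\sum_ct_c(y))^2/k\le s_k^2$. Divide the two families of vectors by $\sqrt{1-1/k}$ and $s_k$, respectively. Extend those of the second family to unit length in a new orthogonal direction. This gives a feasible point of (3) with value $L_k(A)/\gamma_k$. ∎

### 4.2 The eight-bin algorithm

Let $(Z_l,Z'_l)$, $l=1,2,3$, be independent standard bivariate normal pairs with correlation $r$, and put

$$
h(r)=\mathbb E\operatorname{sgn}\Bigl(\sum_{l=1}^3\operatorname{sgn}(Z_l)Z'_l\Bigr).
$$

Regev and Toner [18, Section 2.3, Lemma 3.1 and Section 4] prove that $h$ is an increasing bijection of $[-1,1]$. They also prove that $h^{-1}$ is given on $[-1,1]$ by a convergent power series with nonnegative coefficients. By the Schur product theorem, applying $h^{-1}$ entrywise therefore preserves correlation matrices.

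The algorithm has three steps.

1. Find an optimal $\Sigma$ in (3).
2. Draw independent centered Gaussian vectors $Z^1,Z^2,Z^3$ with covariance matrix $(h^{-1}(\Sigma_{uv}))_{u,v}$.
3. Put $x$ in the bin $f(x)=(\operatorname{sgn}Z^1_x,\operatorname{sgn}Z^2_x,\operatorname{sgn}Z^3_x)$.

**Proof of Theorem 1(a):** For $c\in\{\pm1\}^3$, set $t_c(y)=\operatorname{sgn}\sum_lc_lZ^l_y$. Then $\mathbb E\,t_{f(x)}(y)=\Sigma_{xy}$. By (1) and Lemma 4,

$$
\mathbb E\operatorname{UD}_A(f)\ge\operatorname{SDP}(A)\ge L_k(A)/\gamma_k.\tag{4}
$$

Assume $A\neq0$. Giving the largest row a bin of its own shows that $L_k(A)\ge\|A\|_1/|E_X|$. Also, $0\le\operatorname{UD}_A(f)\le\|A\|_1$. Hence one run reaches $1-\epsilon'$ times its expectation with probability at least $\epsilon'/(\gamma_k|E_X|)$, and the best of polynomially many runs succeeds. The same bounds show that inverse-polynomial precision in Steps 1 and 2 is enough. ∎

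### 4.3 The algorithm for compressible tables

Solve (3) with the extra constraints $|\Sigma_{xy}|\le k^{-1/2}$ for $x\in E_X$, $y\in E_Y$. Draw independent $Z^1,\dots,Z^m\sim\mathcal N(0,\Sigma)$, and let $f(x)$ be the index $c$ that maximizes $Z^c_x$.

**Proof of Theorem 2(a):** Let $f^0,t^0$ attain $L_k(A)$. The vectors $\mathbf e_{f^0(x)}$ and $t^0(y)/\sqrt k$ are feasible. On a $(k,\epsilon)$-compressible table, the optimal $\Sigma$ thus satisfies

$$
\sum_{x,y}A(x,y)\Sigma_{xy}\ge(1-\epsilon)k^{-1/2}\|A\|_1.\tag{5}
$$

Put $t_c(y)=\operatorname{sgn}Z_y^c$. Conditioning on $Z^1_x,\dots,Z^m_x$ gives $\mathbb E\,t_{f(x)}(y)=\phi(\Sigma_{xy})$, where

$$
\phi(r)=\mathbb E\operatorname{erf}\Bigl(\frac{rM_m}{\sqrt{2(1-r^2)}}\Bigr).
$$

This function is odd and satisfies $\phi(k^{-1/2})=\lambda_-$. It is Lipschitz on $[-k^{-1/2},k^{-1/2}]$ with some constant $C=C(k,m)$. For $r$ in that interval and any real $a$, it follows that

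$$
a\phi(r)=|a|\,\phi(r\operatorname{sgn}a)\ge\lambda_-|a|-C\bigl(k^{-1/2}|a|-ar\bigr).
$$

Sum this over the entries of $A$ and use (5). We obtain $\mathbb E\operatorname{UD}_A(f)\ge(\lambda_--C\epsilon)\|A\|_1$. Take $\epsilon$ small, and repeat the rounding as in Section 4.2. ∎

**Proof of Theorem 2(c):** For $z>0$ and $u\ge0$, monotonicity and concavity place $\operatorname{erf}(uz)/\operatorname{erf}(z)$ between $u$ and $1$. Since erf is odd,

$$
\bigl|\operatorname{erf}(uz)/\operatorname{erf}(z)-1\bigr|\le2|u-1|\qquad\text{for all real }u.
$$

Take $z=\sqrt{\ln m/k}$. For $\lambda_+$, use $u=\sqrt{k/(k-3)}$. For $\lambda_-$, use $u=\sqrt{k/(k-1)}\,M_m/\sqrt{2\ln m}$, which tends to $1$ in $L^1$ as $k,m\to\infty$. ∎

## 5. Optimality of the Two Algorithms

The idea is to hide a small table inside a large one. A binning that finds the small table keeps a large amount of dependency. Any binning that misses it does essentially no better than it would on Gaussian data.

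### 5.1 Games

A *$d$-to-1 game* consists of a bipartite multigraph with sides $V,V'$ and nonnegative rational edge weights $w_e$ that sum to one. Each edge $e=(v,v')$ carries a map $\pi_e:[R]\to[R']$ whose fibres have at most $d$ elements. A labeling $\ell$ assigns elements of $[R]$ to $V$ and elements of $[R']$ to $V'$. It *satisfies* $e$ if $\pi_e(\ell(v))=\ell(v')$. The value $\operatorname{val}$ of the game is the largest weight satisfied by a labeling.

**Fact.** *Let $d\in\{1,2\}$. For every $\delta\in(0,1/2)$ there are $R,R'$ for which it is NP-hard to distinguish $d$-to-1 games with $\operatorname{val}\ge1-\delta$ from those with $\operatorname{val}\le\delta$.*

For $d=2$ this is the 2-to-1 Games Theorem with imperfect completeness [4, 10]. For $d=1$ it is the Unique Games Theorem [15].

### 5.2 The hidden tables

A *gadget* consists of finite sets $\Omega,\Omega'$, both with the uniform distribution, and maps $\xi:\Omega\to W$, $\eta:\Omega'\to W$ into a Euclidean space. Both maps must have mean zero and identity covariance. Its *kernel* and *strength* are

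$$
\kappa(\alpha,\beta)=\langle\xi(\alpha),\eta(\beta)\rangle,\qquad\gamma=\mathbb E|\kappa(\alpha,\beta)|,
$$

where $\alpha$ and $\beta$ are independent. We use two gadgets. In both, $\kappa$ is a real multiple of a rational matrix.

**The balanced gadget:** Let $\Omega=[k]$, and let $\Omega'$ be the set of vectors in $\{\pm1\}^k$ with exactly $\lfloor k/2\rfloor$ positive entries. In $W=P\mathbb R^k$, put

$$
\xi(\alpha)=\sqrt k\,P\mathbf e_\alpha,\qquad\eta(\beta)=\sqrt{k-1}\,P\beta/s_k .
$$

By permutation symmetry, both maps have mean zero and covariance proportional to $P$. Both have squared length $k-1=\dim W$, so the covariances equal $P$. Since $(P\beta)_\alpha$ has the sign of $\beta_\alpha$, the strength is

$$
\frac{\sqrt{k(k-1)}}{s_k}\cdot\frac{\langle\beta,P\beta\rangle}k=s_k\sqrt{1-1/k}=\gamma_k .
$$

For even $k$, we have simply $\kappa(\alpha,\beta)=\sqrt{k-1}\,\beta_\alpha$.

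**The Paley gadget:** Let $q$ be an odd prime and $\psi$ the Legendre symbol modulo $q$. Take $\Omega=\Omega'=\mathbb Z_q$, take $W$ and $\xi$ as above with $k=q$, and put $\eta(\beta)=(\psi(\alpha-\beta))_{\alpha}$. The identities

$$
\sum_\beta\psi(\beta)=0,\qquad\sum_\beta\psi(\alpha-\beta)\psi(\alpha'-\beta)=q\mathbf 1_{\alpha=\alpha'}-1
$$

show that this is a gadget. Its kernel is $\sqrt q\,\psi(\alpha-\beta)$ and its strength is $(q-1)/\sqrt q$.

### 5.3 Definition of the hard tables

Fix a gadget and a number $\rho\in(0,1)$ such that $\rho\kappa/\sqrt d$ is rational. Given a $d$-to-1 game, let

$$
E_X=V\times\Omega^R,\qquad E_Y=V'\times(\Omega')^{R'}.
$$

For an edge $e$, a real $z$, and $a\in\Omega^R$, $b\in(\Omega')^{R'}$, define

$$
K^e_z(a,b)=\prod_{j\in[R']}\Bigl(1+\frac z{\sqrt d}\sum_{i\in\pi_e^{-1}(j)}\kappa(a_i,b_j)\Bigr).\tag{6}
$$

The matrix of the reduction is

$$
A\bigl((v,a),(v',b)\bigr)=\sum_{e=(v,v')}w_e\,\frac{K^e_\rho(a,b)-K^e_{-\rho}(a,b)}{2\,|\Omega|^R\,|\Omega'|^{R'}}.\tag{7}
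$$

It is rational and, for fixed $R,R'$, computable in polynomial time. The factors in (6) may be negative. This is harmless because of (2), and it allows $\rho$ to be close to one. Finally, put

$$
\Gamma_m(\rho)=\operatorname{erf}\Bigl(\rho\sqrt{\frac{\ln m}{1-\rho^2}}\Bigr)<1 .
$$

**Proposition 5.** *The matrix $A$ is centered and has the following properties.*

*(i) There are $f:E_X\to\Omega$ and $g:E_Y\to\Omega'$ with $\operatorname{UD}_A(f,g)=\rho\gamma\operatorname{val}/\sqrt d$.*

*(ii) If $\rho\sqrt d\max|\kappa|\le1$, then $\|A\|_1\le1$.*

*(iii) For every $m\ge2$ and $\epsilon'>0$ there is a $\delta>0$, independent of the game and of $R,R'$, such that $\operatorname{val}\le\delta$ implies $L_m(A)\le\Gamma_m(\rho)+\epsilon'$.*

*Proof.* The factors in (6) involve disjoint sets of variables, and $\kappa$ has mean zero in each argument. Averaging $K_z^e$ over $a$, or over $b$, therefore gives $1$. Hence $A$ is centered.

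For (i), take an optimal labeling $\ell$, and put $f(v,a)=a_{\ell(v)}$ and $g(v',b)=b_{\ell(v')}$. Condition on $a_{\ell(v)}=\alpha$ and $b_{\ell(v')}=\beta$. The conditional mean of $K_z^e$ is $1+z\kappa(\alpha,\beta)/\sqrt d$ if $\ell$ satisfies $e$, and $1$ otherwise. Thus

$$
\sum_{f(x)=\alpha,\ g(y)=\beta}A(x,y)=\frac{\rho\operatorname{val}}{\sqrt d}\cdot\frac{\kappa(\alpha,\beta)}{|\Omega||\Omega'|}.
$$

Summing absolute values proves (i).

Under the hypothesis of (ii), both $K^e_\rho$ and $K^e_{-\rho}$ are nonnegative with mean one. So $\frac12\mathbb E|K^e_\rho-K^e_{-\rho}|\le1$ for every edge, which proves (ii).

Part (iii) is proved in the appendix. ∎

### 5.4 The lower bounds

In each proof below, we first choose $\epsilon'$. We then take $\delta\le\epsilon'$ small enough for Proposition 5(iii), and finally take $R,R'$ from the Fact.

**Guarantee I (Proof of Theorem 1(b)):** Use the balanced gadget and $d=1$. Choose an admissible $\rho$ with $\rho\gamma_k>\gamma_k-\epsilon$. Then choose $\epsilon'$ so that

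$$
\rho\gamma_k(1-\epsilon')\ge\gamma_k-\epsilon\qquad\text{and}\qquad\Gamma_m(\rho)+\epsilon'<1.
$$

By Proposition 5, $\operatorname{val}\ge1-\delta$ gives $L_k(A)\ge\gamma_k-\epsilon$, while $\operatorname{val}\le\delta$ gives $L_m(A)<1$. Pass to the table (2), and let $D$ be the rational factor that converts $L_m(A)$ into $\operatorname{Dep}_m(Y|X)$. ∎

**Guarantee II (Proof of Theorem 2(b)):** Let $k'$ be the even element of $\{k-1,k\}$. Use the balanced gadget of size $k'$, with $d=1$ and $\rho=1/\sqrt{k'-1}$. Then $\rho\kappa$ takes the values $\pm1$, so $\|A\|_1\le1$. Moreover,

$$
\rho\gamma_{k'}=1,\qquad\Gamma_m(\rho)=\operatorname{erf}\sqrt{\frac{\ln m}{k'-2}}\le\lambda_+ .
$$

Choose $\epsilon'\le\epsilon$ with $\lambda(1-\epsilon')>\lambda_++\epsilon'$.

If $\operatorname{val}\ge1-\delta$, then $1-\epsilon'\le L_k(A)\le\|A\|_1\le1$. The table (2) is then $(k,\epsilon)$-compressible, and an algorithm for the task returns $f$ with $\operatorname{UD}_A(f)\ge\lambda(1-\epsilon')$. If $\operatorname{val}\le\delta$, no such $m$-binning exists, by Proposition 5(iii). Running the algorithm for its allotted time and evaluating its output therefore distinguishes the two cases. ∎

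**Guarantee III (Proof of Theorem 3):** In Section 4.2 we have $t_{-c}(y)=-t_c(y)$, so the vector $t(y)$ takes at most $16$ values. Use it as the bin $g(y)$. Since $t_{f(x)}(y)$ is a function of $(f(x),g(y))$, the bound (4) also holds for $\operatorname{UD}_A(f,g)$. The two-sided optimum is at most $L_k(A)$, which proves the algorithmic claim.

For hardness, repeat the proof of Theorem 1(b) with the Paley gadget and $m=k$. If the game has high value, Proposition 5(i) uses $q$ bins on each side and gives a value arbitrarily close to $(q-1)/\sqrt q$. If it has low value, every pair of $k$-binnings satisfies $\operatorname{UD}_A(f,g)\le L_k(A)<1$. Finally, $q/k\to1$ by the prime number theorem. ∎

**Corollary 6.** *The following tasks are NP-hard by the 2-to-1 Games Theorem alone, for all $m\ge k\ge6$.*

*(a) Finding an $m$-binning that keeps a fixed fraction greater than $\sqrt2/\gamma_k$ of $\operatorname{Dep}_k(Y|X)$.*

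*(b) For any $\epsilon>0$, finding on $(k,\frac12+\epsilon)$-compressible tables an $m$-binning that keeps a fixed fraction greater than $2\operatorname{erf}\sqrt{\ln m/(2k-5)}$ of $\operatorname{Dep}(Y|X)$.*

*Proof.* For (a), take $d=2$ in the proof of Theorem 1(b). For (b), take $d=2$ and $\rho=1/\sqrt{2(k'-1)}$ in the proof of Theorem 2(b). Proposition 5 then gives $\operatorname{val}/2\le L_k(A)\le\|A\|_1\le1$, while $\Gamma_m(\rho)=\operatorname{erf}\sqrt{\ln m/(2k'-3)}$. The rest of the argument is unchanged. ∎

## 6. Discussion and Further Research

The experiments in [3] show how binning interacts with sampling error. Our results identify a second obstacle, which remains when the distribution is known exactly. Since a table can be sampled efficiently, the lower bounds also cover polynomial-time algorithms that work from samples.

The bounds have three limitations.

- They concern arbitrary groupings, and say nothing against interval bins for a single ordered variable.
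- They need $Y$ to take many values. Grouping the rows of $A$ by their sign patterns is lossless and uses at most $2^{|E_Y|}$ bins.
- They concern the *fraction* of dependency that is kept. The tables (2) are close to independence, and we do not know whether Theorem 2(b) persists when $\operatorname{Dep}(Y|X)$ is bounded below by an absolute constant.

Two further questions remain. Can fewer than eight bins achieve Theorem 1(a)? And what is the exact ratio for $3\le k\le7$ when the algorithm may use only $k$ bins? Theorem 1(b) shows that it is at least $\gamma_k$.

## Appendix A

### Notation

This appendix proves Proposition 5(iii). Let $\Delta_m\subset\mathbb R^m$ be the probability simplex, and let $n=\dim W$. Choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of the real functions on $\Omega$, such that $\chi_1,\dots,\chi_n$ are the coordinates of $\xi$. Choose $\chi'_0=1,\chi'_1,\dots$ on $\Omega'$ in the same way for $\eta$. Then $\kappa=\sum_{s=1}^n\chi_s\chi_s'$.

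Every $F:\Omega^R\to\mathbb R^m$ has a unique expansion $F=\sum_\sigma\hat F(\sigma)\chi_\sigma$, where $\chi_\sigma(a)=\prod_i\chi_{\sigma_i}(a_i)$. Let $|\sigma|$ be the number of nonzero entries of $\sigma$. Define

$$
\operatorname{Inf}_i(F)=\sum_{\sigma_i\ne0}\|\hat F(\sigma)\|^2,\qquad 
N_\theta F=\sum_\sigma\theta^{|\sigma|}\hat F(\sigma)\chi_\sigma,\qquad 
F^*(G)=\sum_\sigma\hat F(\sigma)G_\sigma .
$$

Here $G=(G_{i,s})_{i\in[R],\,1\le s<|\Omega|}$ is a standard Gaussian vector, and $G_\sigma=\prod_{i:\sigma_i\ne0}G_{i,\sigma_i}$. The map $F\mapsto F^*$ preserves the $L^2$ norm. We use the same notation on $(\Omega')^{R'}$.

Two published results are needed.

**Invariance principle** [13, Theorem 3.20]. *For every finite uniform space $\Omega$, $\theta\in(0,1)$ and $\zeta>0$, there is a $\tau>0$ with the following property. For every $R$ and every $\varphi:\Omega^R\to[0,1]$ with $\max_i\operatorname{Inf}_i(N_\theta\varphi)\le\tau$,*

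$$
\mathbb E\operatorname{dist}\bigl((N_\theta\varphi)^*(G),[0,1]\bigr)^2\le\zeta^2 .
$$

The hypothesis is often phrased through the influences of the part of $\varphi$ of degree at most some $l$. These are bounded by $\theta^{-2l}\operatorname{Inf}_i(N_\theta\varphi)$, which gives the form above.

**Transport inequality** [20]. *If a probability measure has relative entropy at most $u$ with respect to the standard Gaussian measure, then its quadratic Wasserstein distance to that measure is at most $\sqrt{2u}$.*

### A.1 Binning Gaussian data

**Lemma 7.** *Let $G,H$ be standard Gaussian vectors that are jointly Gaussian. Suppose that $C=\mathbb E[HG^\top]$ has operator norm at most $r<1$. For measurable $F$ with values in $\Delta_m$ and $T$ with values in $[-1,1]^m$,*

$$
\tfrac12\,\mathbb E\langle F(G),T(H)-T(-H)\rangle\le\Gamma_m(r).
$$

*Proof.* Given $G=z$, the vector $H$ has law $Q_z=\mathcal N(Cz,I-CC^\top)$, and $-H$ has law $Q_{-z}$. Put $\omega=r/\sqrt{1-r^2}$. The formula for the total variation distance between Gaussians with equal covariance gives

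$$
d_{TV}(Q_z,Q_{z'})=\operatorname{erf}\Bigl(\frac{\|(I-CC^\top)^{-1/2}C(z-z')\|}{2\sqrt2}\Bigr)\le\operatorname{erf}\Bigl(\frac{\omega\|z-z'\|}{2\sqrt2}\Bigr).
$$

Let $\mu_c=\mathbb EF_c(G)$, and discard the indices with $\mu_c=0$. Let $\nu_c$ have density $F_c/\mu_c$ with respect to the law of $G$. Both $\nu_c$ and its reflection through the origin have relative entropy at most $\ln(1/\mu_c)$. By the transport inequality and the triangle inequality, there is a coupling $(Z,Z')$ with $Z\sim\nu_c$, $-Z'\sim\nu_c$ and

$$
\mathbb E\|Z-Z'\|\le2\sqrt{2\ln(1/\mu_c)}.
$$

By concavity of erf on $[0,\infty)$, coordinate $c$ contributes

$$
\frac{\mu_c}2\,\mathbb E\Bigl[\int T_c\,dQ_Z-\int T_c\,dQ_{Z'}\Bigr]\le\mu_c\,\mathbb E\,d_{TV}(Q_Z,Q_{Z'})\le\mu_c\operatorname{erf}\bigl(\omega\sqrt{\ln(1/\mu_c)}\bigr).
$$

The function $u\mapsto\operatorname{erf}(\omega\sqrt u)$ is increasing and concave, and $\sum_c\mu_c\ln(1/\mu_c)\le\ln m$. Summing over $c$ and applying Jensen's inequality finishes the proof. ∎

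### A.2 The contribution of one edge

Fix an edge $e$ and write $\pi=\pi_e$. For $F:\Omega^R\to\mathbb R^m$ and $T:(\Omega')^{R'}\to\mathbb R^m$, put

$$
B^e_r(F,T)=\tfrac12\,\mathbb E_{a,b}\bigl[(K^e_r-K^e_{-r})(a,b)\,\langle F(a),T(b)\rangle\bigr],\qquad0<r<1,
$$

where $a$ and $b$ are independent and uniform.

Let $\mathcal S$ be the set of $\sigma\in\{0,\dots,n\}^R$ on whose support $\pi$ is injective. For $\sigma\in\mathcal S$, let $\pi\sigma$ have entry $\sigma_i$ at position $\pi(i)$ whenever $\sigma_i\ne0$, and zeros elsewhere. Expanding (6) gives $K_z^e=\sum_{\sigma\in\mathcal S}(z/\sqrt d)^{|\sigma|}\chi_\sigma\chi'_{\pi\sigma}$. Hence

$$
B^e_r(F,T)=\sum_{\sigma\in\mathcal S,\ |\sigma|\text{ odd}}\Bigl(\frac r{\sqrt d}\Bigr)^{|\sigma|}\langle\hat F(\sigma),\hat T(\pi\sigma)\rangle .\tag{8}
$$

Each index $\sigma'$ equals $\pi\sigma$ for at most $d^{|\sigma'|}$ elements $\sigma\in\mathcal S$, all with $|\sigma|=|\sigma'|$. The Cauchy–Schwarz inequality therefore yields

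$$
|B_r^e(F,T)|\le\|F\|_2\|T\|_2\tag{9}
$$

and, for every $i\in[R]$,

$$
\sum_{\sigma\in\mathcal S,\ \sigma_i\ne0}d^{-|\sigma|/2}\,|\langle\hat F(\sigma),\hat T(\pi\sigma)\rangle|\le\sqrt{\operatorname{Inf}_i(F)\operatorname{Inf}_{\pi(i)}(T)} .\tag{10}
$$

Although $K^e_r$ need not be a probability density, its Gaussian counterpart is a genuine joint distribution. Let $G'=(G'_{j,s})_{j\in[R'],\,1\le s<|\Omega'|}$ be standard Gaussian and independent of $G$. Set $H_{j,s}=G'_{j,s}$ for $s>n$, and

$$
H_{j,s}=\frac r{\sqrt d}\sum_{i\in\pi^{-1}(j)}G_{i,s}+\sqrt{1-\frac{r^2|\pi^{-1}(j)|}d}\;G'_{j,s}\qquad\text{for }s\le n .
$$

Then $H$ is standard Gaussian. The rows of $\mathbb E[HG^\top]$ are orthogonal and have length at most $r$, so this matrix has operator norm at most $r$.

The moment $\mathbb E[G_\sigma H_{\sigma'}]$ factorizes over $j\in[R']$.

- If $\sigma'_j=0$, the factor is $1$ when $\sigma$ vanishes on $\pi^{-1}(j)$, and $0$ otherwise.
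- If $\sigma'_j\neq0$, the factor is $r/\sqrt d$ when $\sigma$ has exactly one nonzero entry on $\pi^{-1}(j)$ and this entry equals $\sigma'_j\le n$. It is $0$ otherwise.

Comparing with (8), we find

$$
B^e_r(F,T)=\tfrac12\,\mathbb E\langle F^*(G),T^*(H)-T^*(-H)\rangle .\tag{11}
$$

**Lemma 8.** *Fix the gadget, $d$, $\rho$, $m$ and $\epsilon_0>0$. There are $\theta\in(0,1)$ and $\tau'>0$, independent of $R$, $R'$ and $\pi$, with the following property. Suppose that $F$ takes values in $\Delta_m$, that $T$ takes values in $[-1,1]^m$, and that*

$$
\min\{\operatorname{Inf}_i(N_\theta F),\operatorname{Inf}_{\pi(i)}(N_\theta T)\}<\tau'\qquad\text{for all }i\in[R].
$$

*Then $B^e_\rho(F,T)\le\Gamma_m(\rho)+\epsilon_0$.*

*Proof.* Choose $r\in(\rho,1)$ with $\Gamma_m(r)\le\Gamma_m(\rho)+\epsilon_0/3$. Put

$$
\theta=\sqrt{\rho/r},\qquad\Lambda=m\max_{l\ge1}l\theta^{2l},\qquad\zeta=\frac{\epsilon_0}{12m^{3/2}}.
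$$

Take a $\tau$ from the invariance principle that works for both $\Omega$ and $\Omega'$. Then choose $\tau'$ with $(1+d)(\Lambda/\tau)\sqrt{m\tau'}\le\epsilon_0/3$.

*Step 1: removing influential coordinates.* By (8), $B^e_\rho(F,T)=B^e_r(N_\theta F,N_\theta T)$. We have $\|F\|_2^2\le1$ and $\|T\|_2^2\le m$. So for both $N_\theta F$ and $N_\theta T$, each influence is at most $m$, and the influences sum to at most $\Lambda$. The sets

$$
I=\{i:\operatorname{Inf}_i(N_\theta F)>\tau\},\qquad J=\{j:\operatorname{Inf}_j(N_\theta T)>\tau\}
$$

thus have at most $\Lambda/\tau$ elements each.

Let $\bar F$ be $N_\theta F$ averaged over the coordinates in $I$, and let $\bar T$ be $N_\theta T$ averaged over those in $J$. This averaging deletes from (8) exactly the terms whose support meets $I\cup\pi^{-1}(J)$. That set has at most $(1+d)\Lambda/\tau$ elements. By (10) and the hypothesis, each element accounts for at most $\sqrt{m\tau'}$. Hence

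$$
B^e_\rho(F,T)\le B^e_r(\bar F,\bar T)+\epsilon_0/3.\tag{12}
$$

*Step 2: passing to Gaussian data.* Averaging commutes with $N_\theta$ and preserves convex ranges. All influences of $\bar F$ and $\bar T$ are at most $\tau$. The invariance principle therefore applies to each $\bar F_c$ and each $(1+\bar T_c)/2$.

The coordinates of $\bar F^*$ sum to $1$, since those of $\bar F$ do. Let $F^\circ$ be the positive part of $\bar F^*$, rescaled to have sum $1$. It takes values in $\Delta_m$. Its pointwise $\ell_1$ distance to $\bar F^*$ is twice the sum of the negative parts of the $\bar F^*_c$. Let $T^\circ$ be $\bar T^*$ truncated coordinatewise to $[-1,1]$. Then

$$
\|F^\circ-\bar F^*\|_2\le2m\zeta,\qquad\|T^\circ-\bar T^*\|_2\le2\sqrt m\,\zeta .
$$

Apply (11) to $\bar F,\bar T$, and replace $\bar F^*,\bar T^*$ by $F^\circ,T^\circ$. By Cauchy–Schwarz, the error is at most

$$
\|F^\circ-\bar F^*\|_2\|\bar T^*\|_2+\|F^\circ\|_2\|T^\circ-\bar T^*\|_2\le4m^{3/2}\zeta=\epsilon_0/3 .
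$$

Lemma 7 now gives $B^e_r(\bar F,\bar T)\le\Gamma_m(r)+\epsilon_0/3$. Together with (12) and the choice of $r$, this proves the lemma. ∎

### A.3 Proof of Proposition 5(iii)

Take $\theta,\tau',\Lambda$ from Lemma 8 and its proof, with $\epsilon_0=\epsilon'/2$. Let $f,t$ attain $L_m(A)$ in (1). Put $F_v(a)=\mathbf e_{f(v,a)}\in\Delta_m$ and $T_{v'}(b)=t(v',b)$. By (7),

$$
L_m(A)=\sum_{e=(v,v')}w_e\,B^e_\rho(F_v,T_{v'}).
$$

Give $v$ the list $\{i:\operatorname{Inf}_i(N_\theta F_v)\ge\tau'\}$, and give $v'$ the corresponding list for $T_{v'}$. Every list has at most $\Lambda/\tau'$ elements. Call $e=(v,v')$ *matched* if $\pi_e$ sends some element of the first list into the second.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. This satisfies each matched edge with probability at least $(\tau'/\Lambda)^2$. If $\operatorname{val}\le\delta$, the matched edges therefore have total weight at most $\delta(\Lambda/\tau')^2$.

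By (9), $B^e_\rho\le\sqrt m$ on matched edges. Lemma 8 applies to all other edges. Thus

$$
L_m(A)\le\Gamma_m(\rho)+\epsilon'/2+\sqrt m\,\delta\,(\Lambda/\tau')^2 .
$$

For $\delta\le\epsilon'(\tau'/\Lambda)^2/(2\sqrt m)$, this is at most $\Gamma_m(\rho)+\epsilon'$. The choice of $\delta$ does not depend on the game or on $R,R'$. ∎
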